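\documentclass{ifacconf}

\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\begin{document}

\begin{frontmatter}

\title{\Large A short proof of global exponential stability for a continuous rigid-body angular velocity observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sarras (2016) proposed a continuous observer that recovers the angular velocity of a rigid body from its attitude, given the inertia, the torque and a bound on the angular velocity. We give a short proof of its uniform global exponential stability under the gain conditions used in the original proof. A norm of the estimation error serves as a strict Lyapunov function, and its decay follows by adding scalar inequalities that are linear in the sizes of the errors. The overshoot and the decay rate are explicit. The original statement has two misprints, a sign and a missing inertia factor. We correct them and show by examples that each correction is needed.
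\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Attitude control without rate gyros is a classical problem of rigid-body dynamics. One may inject damping through a passive filter of the attitude, as in \cite{LW96}, or reconstruct the angular velocity with an observer. The second approach goes back to \cite{Sal91}. Uniform global asymptotic stability was obtained with a smooth observer by \cite{ATM15}, and global exponential stability with a hybrid observer by \cite{BAT16}.

Our subject is the main result of \citet[Theorem~4]{Sar16}. It states that a certain \emph{continuous} observer on $\mathbb{R}^3\times\mathbb{R}^3\times\mathbb{R}^3$, designed by the invariant-manifold method of \cite{KSA09}, is \emph{uniformly globally exponentially stable}. It assumes known inertia and torque, a known bound on the angular velocity, and gains above explicit thresholds. We prove this theorem in the form in which that paper's own proof and simulation use it. This form differs from the printed one by two misprints, listed in Remark~\ref{rem:misprints}.

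In the original proof, the velocity error $z$ and the filter errors $e_1,e_2$ are measured by $|Jz|+\frac12(|e_1|^2+|e_2|^2)$, where $J$ is the inertia matrix. This function mixes degrees one and two. As a result, four cross terms have to be split by Young's inequality and their pieces regrouped, and the decay of the function does not by itself give a bound linear in the initial error. We measure \emph{every} error to the first power. Each coupling term then has the same form as a damping term of another equation and is absorbed by it directly, so no splitting is needed. Since the Lyapunov function is a norm, its decay is already the required estimate. Measuring $z$ in the kinetic-energy norm also repairs a step of the original computation (Remark~\ref{rem:compare}).

Among related designs, the observer of \cite{MP17} is locally exponentially stable, and that of \cite{FB21} is shown to be globally asymptotically stable by an invariance principle. \cite{Sar20} treats vector measurements without prior information on the angular velocity, a setting not considered here. For the neighbouring problem of gyro-bias estimation, \cite{MS17} use a dynamically scaled Lyapunov function. \cite{ET22} meet the same cubic term as in \eqref{eq:energy} below, and control it by an a priori bound on the error of a filter initialized at the measurement. Our argument needs no invariance principle, dynamic scaling or special initialization.

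The observer, the error coordinates, the use of a first-degree function of $z$, and the bound on $|z|$ by a quantity available to the observer are all due to \cite{Sar16}. Weighted sums of norms are a classical tool of the vector Lyapunov method, see \cite{Bel62,Sil78}. Our contribution is to notice that such a sum fits this error system.

Section~\ref{sec:model} fixes the model and the assumptions, and Section~\ref{sec:observer} contains the theorem and its proof. Section~\ref{sec:examples} gives a tuning example and the two counterexamples. Section~\ref{sec:conclusions} concludes.

\section{Model and Measurements}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm and $v_\times$ for the matrix of the map $u\mapsto v\times u$. The index $i$, and every sum, runs over $\{1,2\}$.

The attitude $R\in\mathtt{SO}(3)$ of a body with angular velocity $\omega$, in body axes, satisfies $\dot R=R\omega_\times$. The first two rows $r_1^T,r_2^T$ of $R$ are measured, and the model is
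\begin{align}
\dot r_i&=r_i\times\omega,\qquad |r_i|=1,\label{eq:r}\\
J\dot\omega&=(J\omega)\times\omega+\tau,\label{eq:w}
\end{align}
for $t\ge t_0$. The constant inertia matrix $J$ and the locally integrable torque $\tau$ are known.

\begin{hypo}[A.1]
$J=J^T$, and $J_mI\preceq J\preceq J_MI$ for known constants $J_m,J_M>0$.
\end{hypo}

\begin{hypo}[A.2]
There is a known constant $\omega_M>0$ such that $|\omega(t)|\le\omega_M$ for all $t\ge t_0$.
\end{hypo}

For constant gains $k_1,k_2>0$, set
\begin{equation*}
M:=-\sum k_ir_{i\times}^2=\sum k_i(I-r_ir_i^T),\qquad \kappa_i:=\frac{k_i}{J_m}.
\end{equation*}
For orthonormal $r_1,r_2$, the vectors $r_1$, $r_2$, $r_1\times r_2$ are eigenvectors of $M$ with eigenvalues $k_2$, $k_1$, $k_1+k_2$. A lower bound on $M$ is then simply a lower bound on $\min(k_1,k_2)$. The stability proof does not use orthogonality.

\emph{Problem statement.} Given estimates $\hat\omega,\hat r_1,\hat r_2\in\mathbb{R}^3$, let
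\begin{equation*}
z:=\hat\omega-\omega,\qquad e_i:=\hat r_i-r_i,\qquad x:=(z,e_1,e_2).
\end{equation*}
We must show that every maximal solution of the observer, from any initial state, is defined for all $t\ge t_0$ and satisfies
\begin{equation}\label{eq:uges}
|x(t)|\le C\exp\big(-\lambda(t-t_0)\big)\,|x(t_0)|.
\end{equation}
The constants $C,\lambda>0$ must not depend on $t_0$, on the initial state or on the motion of the body. This property is \emph{uniform global exponential stability}. Solutions are understood to be locally absolutely continuous, and relations between derivatives hold almost everywhere.

\section{Observer design and stability}\label{sec:observer}

\begin{thm}\label{thm:main}
Let \eqref{eq:r}--\eqref{eq:w} satisfy A.1--A.2. Consider the observer with state $(\xi,\hat r_1,\hat r_2)$ given by
\begin{align}
J\dot\xi&=(J\hat\omega)\times\hat\omega+\tau-\sum k_ig_i,\label{eq:xi}\\
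\hat\omega&:=\xi+J^{-1}\sum k_i\,r_i\times\hat r_i,\label{eq:what}\\
\dot{\hat r}_i&=\hat r_i\times\hat\omega-l_ie_i,\label{eq:rhat}
\end{align}
where
\begin{equation*}
g_i:=(r_{i\times}\hat r_{i\times}-\hat r_{i\times}r_{i\times})\hat\omega-l_i\,r_i\times e_i .
\end{equation*}
Suppose that the constants $k_i>0$ and the continuous functions $l_i=l_i(\hat\omega)$ satisfy
\begin{align}
M&\succ J_M\big(\omega_M+\tfrac32\big)I,\label{eq:gaink}\\
l_i&>(|\hat\omega|+\omega_M)\big(1+\kappa_i(1+2\kappa_i)\big).\label{eq:gainl}
\end{align}
Then the observer is uniformly globally exponentially stable, with
\begin{equation*}
C=\sqrt{2+4J_M/J_m},\qquad \lambda=\min\big(\tfrac12,\tfrac78\omega_M\big).
\end{equation*}
\end{thm}

\begin{pf}
By \eqref{eq:r}, \eqref{eq:rhat} and the product rule,
\begin{align}
\tfrac{d}{dt}(r_i\times\hat r_i)
&=r_i\times(\hat r_i\times\hat\omega-l_ie_i)-\hat r_i\times(r_i\times\omega)\nonumber\\
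&=g_i+\hat r_i\times(r_i\times z).\label{eq:product}
\end{align}
Hence the $g_i$ cancel in the derivative of \eqref{eq:what}. Subtracting the model and writing $\hat r_i=r_i+e_i$, we get
\begin{align}
J\dot z&=-Mz+(J\hat\omega)\times z+(Jz)\times\omega\nonumber\\
&\quad+\sum k_i\,e_i\times(r_i\times z),\label{eq:z}\\
\dot e_i&=-l_ie_i+e_i\times\hat\omega+r_i\times z.\label{eq:e}
\end{align}
Take the inner product of \eqref{eq:z} with $z$ and of \eqref{eq:e} with $e_i$. The second term of each drops out. By \eqref{eq:gaink} and $|(Jz)\times\omega|\le J_M\omega_M|z|$,
\begin{align}
z^TJ\dot z&\le-\tfrac32J_M|z|^2+\sum k_i|e_i||z|^2,\label{eq:energy}\\
e_i^T\dot e_i&\le-l_i|e_i|^2+|e_i||z|.\label{eq:filter}
\end{align}

Put $\|z\|:=\sqrt{z^TJz/J_m}$ and $s:=|\hat\omega|+\omega_M$, so that
\begin{equation}\label{eq:norms}
|z|\le\|z\|\le\sqrt{J_M/J_m}\,|z|,\qquad |z|\le s.
\end{equation}
Dividing \eqref{eq:energy} by $J_m\|z\|$ and \eqref{eq:filter} by $|e_i|$ gives
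\begin{align}
\tfrac{d}{dt}\|z\|&\le-\tfrac32\|z\|+\sum\kappa_is\,|e_i|,\label{eq:A}\\
\tfrac{d}{dt}|e_i|&\le\|z\|-l_i|e_i|.\label{eq:B}
\end{align}
These inequalities hold almost everywhere, even if a divisor has zeros. Indeed, each norm is locally absolutely continuous in $t$. At a zero where it is differentiable it has a minimum, so its derivative is $0$, while the corresponding right-hand side is nonnegative.

Now add them. The norm $V:=2\|z\|+|e_1|+|e_2|$ satisfies
\begin{equation*}
\dot V\le-\|z\|-\sum(l_i-2\kappa_is)|e_i|\le-\lambda V,
\end{equation*}
because \eqref{eq:gainl} gives $l_i-2\kappa_is>(1-\kappa_i+2\kappa_i^2)s\ge\frac78\omega_M$. By \eqref{eq:norms} and the Cauchy--Schwarz inequality, $|x|\le V\le C|x|$. Thus \eqref{eq:uges} holds as long as the solution exists. In particular $\hat\omega$, $\hat r_i$, and hence $\xi$, stay bounded, so the solution exists for all $t\ge t_0$. \qed
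\end{pf}

\begin{rem}\label{rem:misprints}
The statement printed in \cite{Sar16} differs from Theorem~\ref{thm:main} in two places.

(a) It has $\hat r_i\times r_i$ in \eqref{eq:what}. The sign used here is the one required by that paper's equation for $\dot\xi$, by its first explicit formula for $\dot z$, and by the initial value of $\xi$ in its simulation.

(b) It omits the factor $J_M$ in \eqref{eq:gaink}. This factor is present in the last inequality of that paper's proof and in its simulation gains $k_i=1+(\omega_M+\frac32)J_M$.

Section~\ref{sec:examples} shows that the statement is false if either misprint is kept. The printed form of \eqref{eq:gainl} also lacks a closing parenthesis. The other reading, with the factor $(1+\kappa_i)(1+2\kappa_i)$, is a stronger hypothesis and is therefore covered.
\end{rem}

\begin{rem}\label{rem:compare}
The original proof uses $z^TJ\dot z/|Jz|$ as the derivative of $|Jz|$, whereas that derivative is $z^TJ^2\dot z/|Jz|$. The numerator $z^TJ\dot z$ belongs to the kinetic-energy norm, which is why $\|z\|$ is used above.
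\end{rem}

The particular numbers in \eqref{eq:gaink}--\eqref{eq:gainl} play no special role. The same addition gives any prescribed rate, with filter gains linear rather than quadratic in $k_i$, and a robustness margin.

\begin{cor}\label{cor:rate}
In Theorem~\ref{thm:main}, choose any $a,\lambda>0$ and replace \eqref{eq:gaink}--\eqref{eq:gainl} by
\begin{align*}
M&\succeq J_M(\omega_M+\lambda+2a)I,\\
l_i&\ge\lambda+\frac{\kappa_i}{a}(|\hat\omega|+\omega_M).
\end{align*}
Let the observer be fed with $\tau+d$ instead of $\tau$, where $d$ is locally integrable. Then $V_a:=\|z\|+a|e_1|+a|e_2|$ satisfies
\begin{equation*}
\dot V_a\le-\lambda V_a+|d|/J_m .
\end{equation*}
For $d=0$, the observer is uniformly globally exponentially stable with rate $\lambda$.
\end{cor}

\begin{pf}
The term $d$ is added to \eqref{eq:z}. In \eqref{eq:A}, the coefficient $\frac32$ becomes $\lambda+2a$ and the term $|d|/J_m$ is added. Add $a$ times \eqref{eq:B} for $i=1,2$, and use $al_i-\kappa_is\ge a\lambda$. Since $V_a$ is a norm of $x$, the last claim follows as before. \qed
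\end{pf}

\section{Examples}\label{sec:examples}

Nothing in this section is needed for the proofs above. Throughout it, $r_1$ and $r_2$ are orthonormal.

\emph{Tuning.} The simulation of \cite{Sar16} uses $J=\mathtt{diag}(3,2,1)$, $\omega_M=3$ and $k_1=k_2=14.5$. With $J_m=1$ and $J_M=3$, condition \eqref{eq:gainl} reads $l_i>436(|\hat\omega|+3)$, and Theorem~\ref{thm:main} gives $C=\sqrt{14}$ and $\lambda=\frac12$. Corollary~\ref{cor:rate} with $a=\frac23$ guarantees the same rate for $l_i=22(|\hat\omega|+3)$.

The two counterexamples use the instability theorem of Lyapunov's first method \citep[Chapter~13]{CL55}: an equilibrium of a smooth autonomous or time-periodic system is unstable if its linearization has an exponentially growing solution.

\emph{The sign in \eqref{eq:what} cannot be reversed.} With the opposite sign, \eqref{eq:e} is unchanged, while \eqref{eq:product} gives
\begin{align*}
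J\dot z&=(J\hat\omega)\times z+(Jz)\times\omega\\
&\quad-\sum k_i\big(2g_i+\hat r_i\times(r_i\times z)\big).
\end{align*}
Take a body at rest, with $\tau=0$, $J=I$, $J_m=J_M=1$ and $\omega_M=0.1$. Choose $k_1=k_2=2$ and $l_i=3+20|\hat\omega|^2$. Condition \eqref{eq:gaink} holds since $2>1.6$. Condition \eqref{eq:gainl} holds since $3+20u^2>11(u+0.1)$ for all real $u$. With $w:=\sum k_i\,r_i\times e_i$, the linearization at $x=0$ yields
\begin{equation*}
\dot z=Mz+6w,\qquad \dot w=-Mz-3w.
\end{equation*}
The components of $z$ and $w$ along $r_1\times r_2$ can take arbitrary initial values, and they obey the linear system with matrix
\begin{equation*}
\begin{bmatrix}4&6\\-4&-3\end{bmatrix}.
\end{equation*}
Its trace is positive, so $x=0$ is unstable.

\emph{The factor $J_M$ in \eqref{eq:gaink} cannot be dropped.} Keep the sign of \eqref{eq:what}. Take $J=\mathtt{diag}(12,8,4)$, $\tau=0$, $\omega_M=1$ and the steady spin $\omega=(0,1,0)$. Let $r_1,r_2$ be orthogonal to $\omega$; they remain so and are $2\pi$-periodic. For $k_1=k_2=3$,
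\begin{equation*}
M=\mathtt{diag}(3,6,3)\succ\big(\omega_M+\tfrac32\big)I.
\end{equation*}
Let $l_1,l_2$ be any smooth functions satisfying \eqref{eq:gainl}. The linearization of \eqref{eq:z} at $x=0$ contains the closed subsystem
\begin{equation*}
12\dot z_1=-3z_1+4z_3,\qquad 4\dot z_3=4z_1-3z_3.
\end{equation*}
Its matrix has determinant $-7/48$ and hence a positive eigenvalue. So $x=0$ is again unstable.

\section{Conclusions--Perspectives}\label{sec:conclusions}

Under A.1--A.2 and the gain conditions \eqref{eq:gaink}--\eqref{eq:gainl}, the norm $2\|z\|+|e_1|+|e_2|$ of the error of the observer \eqref{eq:xi}--\eqref{eq:rhat} decreases exponentially. This proves the theorem of \cite{Sar16}, with its two misprints corrected and with explicit constants.

The linear disturbance estimate of Corollary~\ref{cor:rate} may be useful for observer-controller interconnections. In that setting the bound A.2 would have to be established for the closed loop, which is not addressed here.

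\end{document}
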